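\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FICE}{\mathrm{FICE}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{\bf Sharp bounds and the exact identified set for causal effects on non-terminal event time under order preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of an antibiotic on later resistant infection is hard to study because patients may die first. \citet{zehavi} introduced the feasible-infection causal effect (FICE) for this problem and bounded it under order-preservation (ORP) assumptions. Their bounds are not sharp. We solve the identification problem under any combination of the three ORP assumptions they consider, imposed at any set of time horizons, with any prescribed limits on the conditional probabilities of violation. For arbitrary covariates and event-time distributions, we give sharp bounds in closed form on the difference and risk-ratio scales. We then determine the exact joint identified set of the stratum proportion and the two event-time distributions within the stratum, and hence of the entire FICE curve. This set is described by one explicit family of inequalities, in which the covariates are averaged out. It can establish the sign of a restricted mean effect when the sharp pointwise bounds cannot. We illustrate the bounds with published summaries of hospital data.
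\end{abstract}

\section{Introduction}

The choice of an antibiotic affects both the survival of a patient and the risk that a later infection will be resistant to treatment. The two outcomes form semi-competing risks: death can follow a resistant infection, but an infection cannot follow death. A drug that saves lives may therefore appear to promote resistance merely because more of its recipients remain at risk.

Principal stratification \citep{frangakis} addresses this difficulty by comparing treatments within a subpopulation defined by potential outcomes. \citet{zehavi} proposed the infected-or-survivors ($ios$) stratum, which omits only those patients who would die without an infection under at least one treatment. The effect on infection risk in this stratum is the feasible-infection causal effect (FICE). Their Propositions 1 and 2 bound the FICE under two variants of the order-preservation (ORP) assumption of \citet{nevo}.

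These bounds can contain values that no causal model could produce. Sharp bounds are available for related selection problems, most recently from \citet{skk}. Their explicit solutions concern assumptions on stratum membership alone, whereas ORP assumptions also tie membership under one treatment to event times under the other. In addition, the FICE is a curve, and sharp bounds at each time point do not say which curves are possible.

We answer both the pointwise and the joint question. We first place all event histories on a single ordered scale, on which every ORP assumption, at every horizon, has the same form. For any family of such assumptions, exact or approximate, Proposition \ref{prop:bounds} gives the sharp FICE bounds in closed form. Proposition \ref{prop:ios} shows how follow-up beyond the horizon that defines the stratum narrows them. Proposition \ref{prop:joint} gives necessary and sufficient inequalities for the stratum proportion and both within-stratum distributions.

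Section \ref{sec:data} recalls the motivating study, and Section \ref{sec:setup} gives the notation and reviews earlier bounds. Section \ref{sec:id} contains the identification results. Sections \ref{sec:est} and \ref{sec:app} treat estimation and the application, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\section{Motivating dataset}
\label{sec:data}

\citet{zehavi} compared amoxicillin-clavulanate (Access) with cefuroxime (Watch) in 4,143 matched pairs of patients from Meir Medical Center. The outcome was ceftazidime-resistant infection within one year. They estimated the probability of being infected or surviving to be 0.815 under Access and 0.876 under Watch, and the total effect on infection risk to be 0.018. Their narrowest one-year FICE bounds were $[-8.3\%,2.2\%]$ on the difference scale and $[0,1.27]$ on the risk-ratio scale. We use only these published summaries.

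\section{Setup and causal estimands}
\label{sec:setup}

\subsection{Notations}

Let $A=0$ denote Access and $A=1$ Watch. The covariates $\bX$ take values in a standard Borel space. Patients are followed to time $\tau\ge1$, with no earlier censoring. The potential history $Y(a)=(T_1(a),T_2(a))$ records the times of infection and death under treatment $a$, with $\infty$ for an event that does not occur by $\tau$. It takes values in
\[
\cY=\big\{(t_1,t_2)\in((0,\tau]\cup\{\infty\})^2:\ t_1\le t_2\text{ or }t_1=\infty\big\}.
\]
For $0<s\le\tau$, define the sets of histories
\[
J_s=\{t_1\le s\},\qquad W_s=\{t_1\le s\}\cup\{t_2>s\}.
\]
The $ios$ stratum at horizon $r$ is $ios_r=\{Y(0)\in W_r,\,Y(1)\in W_r\}$, and $\pi_{ios_r}$ is its proportion. For $t\le r\le\tau$, the estimand is
\[
\FICE(t,r)=\Pr[T_1(1)\le t\mid ios_r]-\Pr[T_1(0)\le t\mid ios_r].
\]
The case $r=1$ is the $\FICE(t)$ of \citet{zehavi}, and general $r$ gives their time-varying version. The risk-ratio FICE is the ratio of the same two probabilities. It takes values in $[0,\infty]$ and is defined when at least one of them is positive.

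Throughout, we assume consistency, $Y=Y(A)$; conditional exchangeability (CE), $A\indep Y(a)\mid\bX$ for $a=0,1$; and positivity, $0<\Pr(A=1\mid\bX)<1$. The law of $Y(a)$ given $\bX$ is then the identified law $P_a(\cdot)=\Pr(Y\in\cdot\mid A=a,\bX)$. We write $F_a(s)=P_a(J_s)$ and $\Psi_a(s)=P_a(W_s)$. These quantities, and those built from them, are functions of $\bX$. We suppress this argument, and $E$ averages over it. Finally, $v_+=\max(v,0)$.

\subsection{Existing approaches and bounds}

\citet{zehavi} consider three cross-world assumptions. At a horizon $s$, they require that, with probability one,
\begin{align*}
\text{ORP:}\quad &Y(0)\in J_s\ \Rightarrow\ Y(1)\in J_s,\\
\text{ios-ORP:}\quad &Y(0)\in W_s\ \Rightarrow\ Y(1)\in W_s,\\
\text{weak-ORP:}\quad &Y(0)\in J_s\ \Rightarrow\ Y(1)\in W_s.
\end{align*}
Under ios-ORP at $s=1$, their Proposition 1 states that
\begin{equation}
\label{eq:old}
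\Big(1-\frac{1-E[F_1(t)]}{E[\Psi_0(1)]}\Big)_+
\le \FICE(t)+\frac{E[F_0(t)]}{E[\Psi_0(1)]}
\le \min\Big\{1,\frac{E[F_1(t)]}{E[\Psi_0(1)]}\Big\}.
\end{equation}
Their bounds under weak-ORP, and without ORP assumptions, combine separate bounds on the numerator and the denominator of the FICE. All of these bounds average over $\bX$ before applying the Fr\'echet inequalities.

If the only assumption is ios-ORP at the horizon $r$, the problem is one of monotone sample selection. The trimming bounds of \citet{zhang}, \citet{imai} and \citet{lee} are then sharp; see \citet{long} and \citet{semenova} for the use of covariates. Under monotone selection, \citet{kurisu} and \citet{jhlee} also describe identified sets for object-valued means and for distributions.

When the stratum proportion is not identified, \citet{ji} and \citet{skk} characterize a sharp scalar bound through the zero of an average of conditional optimization problems. The latter authors solve these problems explicitly when selection is unrestricted or when the share of monotonicity violations is capped, and they develop efficient inference. In those models the two arms can be trimmed freely once the share is chosen. This fails under ORP, under weak-ORP, and under ios-ORP at several horizons. We solve the conditional problems for all of these assumptions, and we characterize the joint identified set. We do not claim novelty for the pointwise bounds in the selection models just listed.

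Our arguments use several established ideas. The envelope \eqref{eq:ell} below is an improved Fr\'echet bound of the kind studied by \citet{tankov}. Coupling comonotonically within blocks is the idea behind the maximal extension of a subcopula \citep{carley}. We linearize ratios as in \citet{dinkelbach}. The proof of Proposition \ref{prop:joint} follows the greedy approach to polymatroids and their sums \citep{edmonds,frank}.

\section{Identification of the FICE}
\label{sec:id}

\subsection{A general ORP-type assumption}

Assign to each history the score
\[
z(t_1,t_2)=\begin{cases}1/t_1,&t_1<\infty,\\ -1/t_2,&t_1=\infty,\end{cases}
\]
where $1/\infty=0$. From lowest to highest, the scale runs through early infection-free death, late infection-free death, event-free survival, late infection and early infection. An \emph{upper set} is a set $\{z>v\}$ or $\{z\ge v\}$ with $v\in[-\infty,\infty]$. Any two upper sets are nested. Both $J_s=\{z\ge1/s\}$ and $W_s=\{z>-1/s\}$ are upper sets.

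\begin{assumption}
\label{as:gorp}
General order preservation. For a given family $\cC$ of pairs of upper sets, and given measurable tolerances $\varepsilon_{UV}(\bx)\in[0,1]$, each $(U,V)\in\cC$ satisfies
\[
\Pr[Y(0)\in U,\ Y(1)\notin V\mid\bX]\le\varepsilon_{UV}(\bX)\quad\text{almost surely.}
\]
\end{assumption}

The family may be uncountable. We always include the vacuous pairs $(\emptyset,\emptyset)$ and $(\cY,\cY)$ with zero tolerance. With zero tolerance, the pairs $(J_s,J_s)$, $(W_s,W_s)$ and $(J_s,W_s)$ give ORP, ios-ORP and weak-ORP. Thus one may, for example, assume ios-ORP throughout the first month and only weak-ORP at one year. Taking all pairs, with $\varepsilon_{UV}=P_0(U)\{1-P_1(V)\}$, gives conditional positive quadrant dependence of the two scores.

We call a law of $(\bX,A,Y(0),Y(1))$ a \emph{compatible model} if it satisfies CE and Assumption \ref{as:gorp} and reproduces the observed law. By Lemma \ref{lem:reduce}, a compatible model exists if and only if
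\begin{equation}
\label{eq:test}
P_0(U)\le P_1(V)+\varepsilon_{UV}\quad\text{almost surely, for each }(U,V)\in\cC.
\end{equation}
We assume \eqref{eq:test} from now on. The assumption enters our results only through the identified function
\begin{equation}
\label{eq:ell}
\ell(B_0,B_1)=\sup_{(U,V)\in\cC}\big\{P_0(U\cap B_0)-P_1(V\setminus B_1)-\varepsilon_{UV}\big\},
\end{equation}
defined for Borel sets $B_0,B_1\subseteq\cY$. If $\cC$ is uncountable, this is the essential supremum of a family of functions of $\bX$.

\subsection{Sharp bounds under ORP-type assumptions}

Fix $t\le r$, and write $J=J_t$ and $W=W_r$. Put
\begin{gather*}
f_a=F_a(t),\qquad \psi_a=\Psi_a(r),\qquad g_a=\psi_a-f_a,\\
\ell_\pi=\ell(W,W),\qquad \ell_0=\ell(J,W),\qquad \ell_1=\ell(W,J).
\end{gather*}
Table \ref{tab:terms} lists the terms of the last three quantities. For $a=0,1$ and $b=1-a$, let $k_a=\ell_b+g_b$ and
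\begin{align*}
u_a&=\min(f_a,k_a)-\ell_b, & p_a^-&=\max\{\ell_\pi,\min(f_a,k_a)\},\\
m_a&=\max\{\ell_b,\min(f_b,f_a-g_b)\}, & p_a^+&=\min\{\psi_0,\psi_1,\max(f_a,k_a)\}.
\end{align*}

\begin{table}[ht]
\centering
\caption{Contribution of each assumption to \eqref{eq:ell}, before subtracting its tolerance. Each of $\ell_\pi,\ell_0,\ell_1$ is the supremum of zero, the first row, and the rows that are assumed. Here $s\vee r=\max(s,r)$, $s\wedge t=\min(s,t)$ and $\omega_s=\{\Psi_1(s)-\psi_1\}_+$.}
\label{tab:terms}
\small
\fbox{\begin{tabular}{l|ccc}
Assumption & $\ell_\pi$ & $\ell_0$ & $\ell_1$\\ \hline
None & $\psi_0+\psi_1-1$ & $f_0+\psi_1-1$ & $\psi_0+f_1-1$\\
ios-ORP at $s$ & $\Psi_0(s\vee r)-\omega_s$ & $f_0-\omega_s$ & $\Psi_0(s\vee r)-\Psi_1(s)+f_1$\\
weak-ORP at $s$ & $F_0(s)-\omega_s$ & $F_0(s\wedge t)-\omega_s$ & $F_0(s)-\Psi_1(s)+f_1$\\
ORP at $s$ & $F_0(s)$ & $F_0(s\wedge t)$ & $F_0(s)-\{F_1(s)-f_1\}_+$
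\end{tabular}}
\end{table}

\begin{proposition}
\label{prop:bounds}
Under consistency, CE, positivity and Assumption \ref{as:gorp}, the identified set of $\pi_{ios_r}$ is $\big[E[\ell_\pi],\,E[\min(\psi_0,\psi_1)]\big]$. For $a=0,1$, define
\[
(\mathcal D_a,\mathcal R_a)=
\begin{cases}
\Big(\dfrac{E[u_a]}{E[p_a^-]},\ 1+\dfrac{E[u_a]}{E[\ell_{1-a}]}\Big),&E[u_a]>0,\\[2.5ex]
\Big(\dfrac{E[u_a]}{E[p_a^+]},\ 1+\dfrac{E[u_a]}{E[m_a]}\Big),&E[u_a]\le0,
\end{cases}
\]
with the conventions $0/0=-1$ and $v/0=\infty$ for $v>0$. Over the compatible models in which the estimand is defined, provided there are any,
\begin{enumerate}
\item[(i)] the set of values of $\FICE(t,r)$ is exactly $[-\mathcal D_0,\ \mathcal D_1]$;
\item[(ii)] the set of values of the risk-ratio FICE is exactly $[1/\mathcal R_0,\ \mathcal R_1]$.
\end{enumerate}
\end{proposition}

No equation has to be solved: the sign of $E[u_a]$ determines the extremal stratum proportion at all covariate values. The event times may have atoms, and the smallest possible stratum proportion may be zero.

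For example, under weak-ORP at $r$ alone, $\ell_\pi=\max\{F_0(r),\psi_0+\psi_1-1\}$ and
\begin{align*}
u_1&=\min(f_1,\psi_0)-f_0, & p_1^-&=\max\{\ell_\pi,\min(f_1,\psi_0)\}, & p_1^+&=\min(\psi_0,\psi_1),\\
u_0&=f_0-(\ell_\pi-g_1)_+, & p_0^-&=\ell_\pi, & p_0^+&=\min\{\psi_0,\max(\ell_\pi,g_1)\}.
\end{align*}
This is the sharp form of Proposition 2 of \citet{zehavi}.

A researcher who reports ios-ORP bounds for several strata has assumed ios-ORP at several horizons. Using these assumptions together is more informative than using each one for its own stratum.

\begin{proposition}
\label{prop:ios}
Suppose that Assumption \ref{as:gorp} consists of ios-ORP, with zero tolerance, at every horizon in a set $\mathcal S\subseteq(0,\tau]$. For $r\in\mathcal S$ with $E[\Psi_0(r)]>0$, let
\[
\Delta_*(r)=\inf_{s\in\mathcal S,\ s\ge r}\{\Psi_1(s)-\Psi_0(s)\}.
\]
The identified set of $\FICE(t,r)$ is
\[
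\left[\frac{E\big[\{F_1(t)-\Delta_*(r)\}_+-F_0(t)\big]}{E[\Psi_0(r)]},\ \
\frac{E\big[\min\{F_1(t),\Psi_0(r)\}-F_0(t)\big]}{E[\Psi_0(r)]}\right].
\]
If $\mathcal S=(0,\tau]$, one compatible model attains the lower bound at all $(t,r)$ simultaneously, and one attains the upper bound at all $(t,r)$.
\end{proposition}

For $\mathcal S=\{r\}$ these are the trimming bounds. In general the width is at most $E[\Delta_*(r)]/E[\Psi_0(r)]$. The effect is therefore point identified if, for almost every $\bx$, the curves $\Psi_0$ and $\Psi_1$ meet at some horizon $s\ge r$ in $\mathcal S$. The running infimum is the one that appears in couplings of ordered marginals \citep{arnold,nutz}. \citet{yang} also use later survival to narrow principal stratum bounds, under different assumptions that rank the outcome risks of the strata.

\subsection{The identified set of the entire FICE curve}

Fix $r$, and let $Q_a$ be the law of $Y(a)$ given $ios_r$. The pair $(Q_0,Q_1)$ determines the whole FICE curve on both scales. It also determines quantile effects, restricted mean effects and effects on death within the stratum. For Borel sets $B_0,B_1\subseteq W$, define
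\begin{equation}
\label{eq:K}
K(B_0,B_1)=E\Big[\min\big\{P_1(B_1)-\ell(B_0,W),\ \ P_0(W\setminus B_0)-\ell(W,W\setminus B_1)\big\}\Big].
\end{equation}

\begin{proposition}
\label{prop:joint}
Under consistency, CE, positivity and Assumption \ref{as:gorp}, the following hold.
\begin{enumerate}
\item[(i)] Let $\pi>0$, and let $Q_0,Q_1$ be probability measures on $W$. There is a compatible model with $\pi_{ios_r}=\pi$ and within-stratum laws $Q_0,Q_1$ if and only if
\begin{equation}
\label{eq:joint}
\pi\{Q_1(B_1)-Q_0(B_0)\}\le K(B_0,B_1)\quad\text{for all Borel }B_0,B_1\subseteq W.
\end{equation}
\item[(ii)] Suppose that $E[\ell_\pi]>0$, and let $h$ be a bounded Borel function on $W$. The maximum of $E[h(Y(1))-h(Y(0))\mid ios_r]$ over compatible models is attained, and it is the unique solution $\theta$ of
\[
\int_{-\infty}^{\infty}K\big(\{h+\theta>v\},\{h>v\}\big)\,dv=0.
\]
\end{enumerate}
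\end{proposition}

The possible FICE curves are thus exactly the functions $t\mapsto Q_1(J_t)-Q_0(J_t)$ obtained from solutions of \eqref{eq:joint}. The main content of part (i) is sufficiency. A compatible model must satisfy Assumption \ref{as:gorp} at almost every covariate value, and yet the averaged inequalities guarantee that one exists. Any further assumption on $(\pi,Q_0,Q_1)$, such as a floor on $\pi$, can be added by intersection without losing sharpness. Lower bounds follow from part (ii) on replacing $h$ by $-h$.

The proofs of Propositions \ref{prop:bounds} and \ref{prop:joint} use only that $z$ is Borel and that $J\subseteq W$ are upper sets. With $W=J_r$, both results apply to the always-infected stratum of \citet{nevo}. With $z=-1/t_2$ and $W=\{t_2>r\}$, Proposition \ref{prop:joint} applies to the always-survivors, under survival monotonicity at any set of horizons.

\subsection{Comparison between the bounds}

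The first two examples have $\tau=1$ and no covariates. In both, infected patients survive the year, and any probability not listed belongs to event-free survival.

\emph{Example 1: several horizons.} Under Access, infection-free death and infection occur at time $1/4$ with probabilities $1/2$ and $1/4$. Under Watch, half of the patients are infected at time $1/4$, and half die without infection at time $3/4$. Take $t=1/4$. For $r=1$, the bounds \eqref{eq:old} are $[-1/2,1/2]$, although ios-ORP at that horizon identifies the effect as $1/2$. For $r=1/2$, even the trimming bounds, which use ios-ORP at $r$ only, are $[-1/2,1/2]$. Proposition \ref{prop:ios} with $\mathcal S=\{1/2,1\}$ gives the single point $1/2$.

\emph{Example 2: the whole curve.} Assume weak-ORP at $r=1$. In each arm, half of the patients die without infection. Infection occurs at time $1/2$ with probability $1/4$ under Access, and at time $1/6$ with probability $1/8$ under Watch. The sharp upper bound on $\FICE(t)$ is $0$ before $1/6$, $1/2$ on $[1/6,1/2)$, and $-1/4$ on $[1/2,1]$. Its integral is $1/24$. However, in a compatible model $\pi_{ios_1}\in[1/4,1/2]$, and the stratum contains all patients infected under Access. The restricted mean effect therefore satisfies
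\[
\int_0^1\FICE(t)\,dt\le\frac{(5/6)(1/8)-(1/2)(1/4)}{\pi_{ios_1}}\le-\frac1{24},
\]
with equality when the same patients die in both arms. The joint set establishes a sign that the sharp pointwise bounds leave open.

\emph{Example 3: the role of order preservation.} For other cross-world restrictions, sharp bounds on the left side of \eqref{eq:joint} need not characterize the joint set. Take distinct histories $w_1,w_2,w_3,y_1,\dots,y_4\in W$ and $d_1,d_2,d_3\notin W$. Allow only the following responses $Y(0)\to Y(1)$:
\begin{gather*}
w_1\to\{y_1,y_3\},\quad w_2\to\{y_2,y_4\},\quad d_1\to\{y_1,y_4\},\quad d_2\to\{y_2,y_3\},\\
w_3\to\{y_1,y_2\},\quad d_3\to\{y_1,y_2\}.
\end{gather*}
In a covariate group of probability $2/3$, let $P_0$ and $P_1$ be uniform on $\{w_1,w_2,d_1,d_2\}$ and $\{y_1,\dots,y_4\}$. In the remaining group, let them be uniform on $\{w_3,d_3\}$ and $\{y_1,y_2\}$. Then $\pi$ and $Q_0$ are identified, and the possible vectors $3Q_1$ are $(\alpha+\beta,\,1+\alpha-\beta,\,1-\alpha,\,1-\alpha)$ with $\alpha,\beta\in[0,1]$. Every subset sum of $(1,1,1,0)$ lies within its sharp bounds, but this vector is impossible.

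\section{Estimation}
\label{sec:est}

For given tolerances, Proposition \ref{prop:bounds} requires only the conditional cumulative incidences of infection and of infection-free death. Any fitted illness-death model supplies estimates $\widehat P_a$, including the one used by \citet{zehavi}. The plug-in bounds are stable, however many assumptions are imposed. Hold the covariate law and the tolerances fixed, and put
\[
e=\max_a\sup_U|\widehat P_a(U)-P_a(U)|,\qquad \eta=E[e],
\]
where $U$ ranges over the upper sets. The errors in $\ell_\pi,\ell_0,\ell_1$ are at most $3e$. Hence the errors in $u_a$ and $p_a^\pm$ are at most $4e$ and $5e$. Moreover, $\mathcal D_a$ is the larger of the two ratios $E[u_a]/E[p_a^\pm]$. Both ratios lie in $[-1,1]$, and their denominators are at least $E[\ell_\pi]$. If $5\eta<E[\ell_\pi]$, the plug-in version of this maximum therefore satisfies
\[
\sup_{t\le r}|\widehat{\mathcal D}_a-\mathcal D_a|\le\frac{9\eta}{E[\ell_\pi]-5\eta}.
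\]

\section{Application to the motivating example}
\label{sec:app}

Averaging Assumption \ref{as:gorp} over $\bX$ gives the same assumption for the standardized laws $E[P_a]$, with tolerances $E[\varepsilon_{UV}]$. Applying Proposition \ref{prop:bounds} to these laws thus gives an interval that contains the sharp one. At $t=r=1$, this interval can be computed from the summaries in Section \ref{sec:data}.

Under ios-ORP at one year, the lower bound is $\{0.018-(0.876-0.815)\}/0.815$. The interval narrows from $[-8.3\%,2.2\%]$ to $[-5.3\%,2.2\%]$, and the lower risk-ratio bound rises from zero to about $0.36$. This first gain is due to trimming alone.

Now assume weak-ORP, and allow ios-ORP to fail for up to 1\% of patients. Then $p_0^-=p_1^-=0.805$, $u_0=0.053$ and $u_1=0.018$, which gives $[-6.6\%,2.2\%]$. Despite the weaker assumption, this interval is shorter than the published one under exact ios-ORP. These figures use rounded point estimates and ignore sampling error. Patient-level data would be needed to evaluate the gains from covariates and from additional horizons.

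\section{Discussion}
\label{sec:disc}

We have determined what ORP-type assumptions imply about the proportion of the $ios$ stratum and the two outcome distributions within it. The answer depends on the assumptions only through the function $\ell$, so different combinations can be compared without solving a new identification problem for each.

The results have limits. Proposition \ref{prop:joint} treats one stratum $ios_r$ at a time, although the assumptions may involve all horizons. The tolerances limit each violation separately, and do not describe a single budget for the probability of any violation. Survival monotonicity and ORP refer to different orderings of the histories, so their combination is not covered. Finally, we have not developed confidence sets. The methods of \citet{ji} and \citet{skk} are natural starting points for that task.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
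\renewcommand{\thelemma}{A\arabic{lemma}}
\section*{Appendix}

\section{FICE identification}

\subsection{Lemmas for FICE identification}

Write $|\nu|$ for the total mass of a finite measure $\nu$, and $\nu|_B$ for its restriction to $B$. We use two quantile constructions.

First, for $0\le\lambda\le|\nu|$, the \emph{lowest part} of $\nu$ of mass $\lambda$ consists of all mass with score below a threshold and the required fraction of the mass at that threshold. It gives an upper set $U$ the mass $\{\lambda-\nu(U^c)\}_+$. The \emph{highest part} is defined symmetrically, and gives $U$ the mass $\min\{\lambda,\nu(U)\}$.

Second, if $|\alpha|=|\beta|$, the \emph{comonotone coupling} $\Gamma(\alpha,\beta)$ pairs equal quantiles of the two score distributions, and then draws each history from its conditional law given its score. It has margins $\alpha$ and $\beta$, and for upper sets $U,V$,
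\begin{equation}
\label{eq:como}
\Gamma(\alpha,\beta)(U\times V^c)=\{\alpha(U)-\beta(V)\}_+.
\end{equation}
On standard Borel spaces, conditional quantiles and regular conditional laws have jointly measurable versions. Both constructions are therefore measurable in $\bx$ when their inputs are.

Call a kernel $H=H_{\bx}$ on $\cY^2$ \emph{admissible} if its margins are $P_0,P_1$ and, for each $(U,V)\in\cC$, $H(U\times V^c)\le\varepsilon_{UV}$ almost surely.

\begin{lemma}
\label{lem:reduce}
The admissible kernels are exactly the laws of $(Y(0),Y(1))$ given $\bX$ in compatible models. One exists if and only if \eqref{eq:test} holds. Moreover, $\cC$ has a countable subfamily, containing the vacuous pairs, that gives the same admissible kernels and, almost surely for each $(B_0,B_1)$, the same $\ell(B_0,B_1)$.
\end{lemma}

\begin{proof}
A compatible model gives an admissible kernel by consistency, CE and positivity. Conversely, given $\bX$, draw $(Y(0),Y(1))$ from $H$, and independently draw $A$ from its observed conditional law. This model is compatible. Condition \eqref{eq:test} is necessary because $H(U\times V^c)\ge P_0(U)-P_1(V)$. It is sufficient by \eqref{eq:como} with $H=\Gamma(P_0,P_1)$.

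The space of integrable functions of $\bX$ is separable. Choose a countable subfamily whose triples $(P_0(U),P_1(V),\varepsilon_{UV})$ are $L^1$-dense among those of $\cC$, and add the vacuous pairs. For each $(U,V)\in\cC$, some sequence $(U_n,V_n)$ in the subfamily has triples converging almost surely to that of $(U,V)$. Since upper sets are nested, $P_0(U_n\triangle U)\to0$ and $P_1(V_n\triangle V)\to0$. Hence the constraint on $H$ and the expression in braces in \eqref{eq:ell} both pass to the limit.
\end{proof}

From here on, $\cC=\{(U_i,V_i)\}_i$ is countable, with tolerances $\varepsilon_i$, and we discard the null set on which \eqref{eq:test} fails. For an admissible $H$ and $B\subseteq W$, let
\[
\mu_0(B)=H(B\times W),\qquad\mu_1(B)=H(W\times B),\qquad\rho_a=P_a|_W-\mu_a.
\]
Thus $\rho_a$ describes the patients who are infected or survive under treatment $a$ but are outside the stratum. Put
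\begin{align*}
U_{0i}&=U_i, & c_{0i}&=P_1(V_i\setminus W)+\varepsilon_i,\\
U_{1i}&=V_i, & c_{1i}&=P_1(V_i)-P_0(U_i\cap W)+\varepsilon_i.
\end{align*}
All $c_{ai}$ are nonnegative, by \eqref{eq:test}. The next lemma shows that the cross-world restrictions separate into restrictions on each arm, linked by a single equation.

\begin{lemma}
\label{lem:split}
Kernels $\rho_0,\rho_1$ with $0\le\rho_a\le P_a|_W$ arise from an admissible $H$ if and only if, almost surely, $\psi_0-|\rho_0|=\psi_1-|\rho_1|$ and
\begin{equation}
\label{eq:cap}
\rho_a(U_{ai})\le c_{ai}\quad\text{for all $i$ and $a=0,1$.}
\end{equation}
\end{lemma}

\begin{proof}
For necessity, both sides of the equation equal $H(W\times W)$. Also,
\begin{align*}
\rho_0(U_i)&\le H(U_i\times W^c)\le H(U_i\times V_i^c)+P_1(V_i\setminus W)\le c_{0i},\\
\rho_1(V_i)&\le H(W^c\times V_i)\le P_1(V_i)-H((U_i\cap W)\times V_i)\le c_{1i}.
\end{align*}

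For sufficiency, \eqref{eq:cap} for the pair $(\cY,\cY)$ gives $|\rho_{1-a}|\le1-\psi_a$. Let $\sigma_a$ be the highest part of $P_a|_{W^c}$ of mass $|\rho_{1-a}|$. Put $\delta_a=P_a|_{W^c}-\sigma_a$ and $\mu_a=P_a|_W-\rho_a$. Then $|\mu_0|=|\mu_1|$ and $|\delta_0|=|\delta_1|$, so we may define
\[
H=\Gamma(\mu_0,\mu_1)+\Gamma(\rho_0,\sigma_1)+\Gamma(\sigma_0,\rho_1)+\Gamma(\delta_0,\delta_1).
\]
This kernel has margins $P_0,P_1$ and produces the given $\rho_0,\rho_1$.

Fix a pair $(U,V)\in\cC$ with tolerance $\varepsilon$. By \eqref{eq:como}, $H(U\times V^c)$ equals $v=\sum_{j=1}^4(e_j)_+$, where
\begin{align*}
e_1&=\mu_0(U)-\mu_1(V), & e_2&=\rho_0(U)-\sigma_1(V),\\
e_3&=\sigma_0(U)-\rho_1(V), & e_4&=\delta_0(U)-\delta_1(V).
\end{align*}
We record three facts.
\begin{enumerate}
\item[(a)] $\sum_je_j=P_0(U)-P_1(V)\le\varepsilon$, by \eqref{eq:test}.
\item[(b)] $(e_2)_+=\{\rho_0(U)-P_1(V\setminus W)\}_+\le\varepsilon$. This follows from $\sigma_1(V)=\min\{|\rho_0|,P_1(V\setminus W)\}$ and \eqref{eq:cap} for $a=0$.
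\item[(c)] If $\delta_0(U)>0$, then $\sigma_0(U)=|\sigma_0|=|\rho_1|$, and so $e_3\ge0$.
\end{enumerate}
Since upper sets are nested, there are four cases.

If $U,V\subseteq W$, then $e_2\ge0$, $e_3\le0$ and $e_4=0$, so $v=\max(e_2,e_1+e_2)$. Here $e_2\le\varepsilon$ by (b), and $e_1+e_2=P_0(U)-P_1(V)+\rho_1(V)\le\varepsilon$ by \eqref{eq:cap} for $a=1$.

If $U\subseteq W\subseteq V$, then $e_1,e_3,e_4\le0$, and (b) applies.

If $V\subseteq W\subseteq U$, then $e_1,e_2,e_4\ge0$. When $e_3\ge0$, (a) applies. Otherwise $e_4=0$ by (c), and $v=e_1+e_2=\psi_0-P_1(V)+\rho_1(V)\le\varepsilon$ by \eqref{eq:cap} for $a=1$.

If $W\subseteq U$ and $W\subseteq V$, then $e_1=0$, $e_2\ge0$ and $e_3\le0$. When $e_4\le0$, (b) applies. Otherwise $e_3=0$ by (c), and (a) applies.

In every case $v\le\varepsilon$, so $H$ is admissible.
\end{proof}

For Borel $B\subseteq W$, define
\begin{equation}
\label{eq:d}
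d_a(B)=\inf_i\{P_a(B\setminus U_{ai})+c_{ai}\}.
\end{equation}
Every $\rho_a$ satisfying Lemma \ref{lem:split} has $\rho_a(B)\le d_a(B)$. Substituting the definitions of $c_{ai}$ gives
\begin{equation}
\label{eq:dl}
d_0(B)=P_0(B)-\ell(B,W),\qquad d_1(B)=P_1(B)-\ell(W,B).
\end{equation}
From \eqref{eq:d} and the pair $(\emptyset,\emptyset)$,
\begin{equation}
\label{eq:lip}
d_a(\emptyset)=0,\qquad 0\le d_a(B')-d_a(B)\le P_a(B'\setminus B)\quad\text{for }B\subseteq B'.
\end{equation}
Since $d_a(J)=f_a-\ell_a$ and $d_a(W)=\psi_a-\ell_\pi$, it follows that
\begin{equation}
\label{eq:order}
0\le\ell_a\le f_a,\qquad \ell_a\le\ell_\pi\le\ell_a+g_a\le\psi_a.
\end{equation}

\subsection{Sharp bounds for the FICE (Proposition \ref{prop:bounds})}

Let $p=H(W\times W)$ and $n_a=\mu_a(J)$. Then $\pi_{ios_r}=E[p]$, the FICE is $E[n_1-n_0]/E[p]$, and the risk ratio is $E[n_1]/E[n_0]$.

\begin{lemma}
\label{lem:triple}
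Measurable functions $(p,n_0,n_1)$ arise from an admissible kernel if and only if, almost surely,
\begin{equation}
\label{eq:triple}
p\ge\ell_\pi,\qquad \ell_a\le n_a\le f_a,\qquad 0\le p-n_a\le g_a\qquad(a=0,1).
\end{equation}
\end{lemma}

\begin{proof}
Necessity follows from $0\le\mu_a\le P_a$, $\rho_a(J)\le d_a(J)$ and $\rho_a(W)\le d_a(W)$.

For sufficiency, let $\rho_a$ be the sum of the lowest part of $P_a|_J$ of mass $f_a-n_a$ and the lowest part of $P_a|_{W\setminus J}$ of mass $g_a-(p-n_a)$. Then $\psi_a-|\rho_a|=p$. For $U=U_{ai}$,
\[
\rho_a(U)=\begin{cases}
\{f_a-n_a-P_a(J\setminus U)\}_+,&U\subseteq J,\\
\max\{f_a-n_a,\ \psi_a-p-P_a(W\setminus U)\},&J\subseteq U.
\end{cases}
\]
By \eqref{eq:triple} and \eqref{eq:d},
\[
f_a-n_a\le d_a(J)\le P_a(J\setminus U)+c_{ai},\qquad
\psi_a-p\le d_a(W)\le P_a(W\setminus U)+c_{ai}.
\]
Thus $\rho_a(U)\le c_{ai}$ in both cases, and Lemma \ref{lem:split} applies.
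\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bounds}]
Condition \eqref{eq:triple} requires $p\in I=[\ell_\pi,\min(\psi_0,\psi_1)]$. Given $p\in I$, the values $n_0$ and $n_1$ range independently over
\[
\max(\ell_a,p-g_a)\le n_a\le\min(f_a,p).
\]
These ranges are nonempty by \eqref{eq:order}. This proves the claim about $\pi_{ios_r}$.

Fix $a$, let $b=1-a$, and drop the subscript from $k_a,u_a,m_a,p_a^\pm$. The largest value of $n_a-n_b$ at a given $p$ is
\begin{align*}
N(p)&=\min(f_a,p)-\max(\ell_b,p-g_b)\\
&=u-\{\min(f_a,k)-p\}_+-\{p-\max(f_a,k)\}_+.
\end{align*}
By \eqref{eq:order}, $\ell_\pi\le k\le\psi_b$, and also $f_a\le\psi_a$. The interval between $f_a$ and $k$ therefore meets $I$, and the intersection is $[p^-,p^+]$. Hence
\begin{equation}
\label{eq:N}
N(p)=u-\operatorname{dist}(p,[p^-,p^+]),\qquad p\in I.
\end{equation}
Since $|n_a-n_b|\le p$ for every feasible triple, $|u|\le p^-\le p^+$.

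\emph{Difference scale.} If $E[u]>0$, then $\theta=E[u]/E[p^-]$ lies in $(0,1]$. By \eqref{eq:N}, every feasible triple satisfies $n_a-n_b-\theta p\le u-\theta p^-$. The right side has mean zero, so $E[n_a-n_b]/E[p]\le\theta$. Equality is attained with $p=p^-$.

If $E[u]\le0<E[p^+]$, then $\theta=E[u]/E[p^+]$ lies in $[-1,0]$. Now \eqref{eq:N} gives $n_a-n_b-\theta p\le u-\theta p^+$, and the same argument applies, with equality at $p=p^+$.

If $E[p^+]=0$, then $u=0$ and $N(p)=-p$ almost surely. The contrast is then $-1$ whenever it is defined. In all cases its maximum is $\mathcal D_a$.

\emph{Risk-ratio scale.} Suppose that $E[u]>0$. Every feasible triple has $n_a-n_b\le u$ and $n_b\ge\ell_b$. Both are equalities for the triple attaining $N(p^-)$, because $p^-\le k$. The maximum of $E[n_a]/E[n_b]$ is therefore $1+E[u]/E[\ell_b]$.

Suppose that $E[u]\le0$. The triple attaining $N(p^+)$ has $n_a-n_b=u$ and $n_b=\max(\ell_b,p^+-g_b)$. The last quantity equals $m$: both are $\ell_b$ if $f_a\le k$, and both are $\min(f_b,f_a-g_b)$ otherwise. In particular, $u\ge-m$. We claim that every feasible triple satisfies
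\begin{equation}
\label{eq:rr}
n_a-n_b\le u-(n_b-m)_+.
\end{equation}
This is clear if $n_b\le m$. If $n_b>m$, then $m<f_b$, so $m=\max(\ell_b,f_a-g_b)=f_a-u$, and \eqref{eq:rr} reduces to $n_a\le f_a$. When $E[m]>0$, put $\theta=E[u]/E[m]\in[-1,0]$. Then \eqref{eq:rr} gives $n_a-n_b-\theta n_b\le u-\theta m$. Taking means shows that the maximum ratio is $1+\theta$, attained at $p=p^+$. When $E[m]=0$, we have $u=0$ almost surely, and \eqref{eq:rr} forces $n_a=0$. In all cases the maximum is $\mathcal R_a$.

Taking $a=1$ gives the upper bounds, and taking $a=0$ gives the lower bounds. Mixtures of admissible kernels are admissible. Along the segment between two extremal kernels, the estimand is defined and continuous, with the risk ratio viewed in $[0,\infty]$. All intermediate values are therefore attained.
\end{proof}

\subsection{Results under ios-ORP (Proposition \ref{prop:ios})}

\begin{proof}[Proof of Proposition \ref{prop:ios}]
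Let $\Delta(s)=\Psi_1(s)-\Psi_0(s)$. By right-continuity, the infimum defining $\Delta_*(r)$ can be taken over a countable subset of $\mathcal S$ that does not depend on $\bx$. Table \ref{tab:terms} gives
\[
\ell_\pi=\psi_0,\qquad\ell_0=f_0,\qquad\ell_1=\{f_1-\Delta_*(r)\}_+,
\]
because the first row and the terms with $s<r$ are dominated by the term with $s=r$. Hence $p_a^\pm=\psi_0$ and $u_1=\min(f_1,\psi_0)-f_0$. Also $u_0=f_0-\ell_1$, since $k_0\ge\ell_\pi\ge f_0$. Proposition \ref{prop:bounds} yields the stated interval.

Now let $\mathcal S=(0,\tau]$. The kernel $\Gamma(P_0,P_1)$ is admissible and gives $W_r\times J_t$ the mass $\min\{\Psi_0(r),F_1(t)\}$. It attains all the upper bounds.

For the lower bounds, let $G_a=1-\Psi_a$ be the cumulative incidence of infection-free death, and set $G_a(0)=\Delta(0)=\Delta_*(0)=0$. For $r\le s\le r'$ we have $\Delta(s)\ge\Delta(r')-\{G_0(r')-G_0(r)\}$. Consequently,
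\[
0\le\Delta_*(r')-\Delta_*(r)\le G_0(r')-G_0(r)\qquad(0\le r\le r'\le\tau).
\]
It follows that $G_0-\Delta_*$ is the distribution function of the death time under a measure $\alpha\le P_0|_{W_\tau^c}$. Moreover, $G_0-\Delta_*\ge G_1$, with equality at $\tau$. By \eqref{eq:como}, $\Gamma(\alpha,P_1|_{W_\tau^c})$ puts no mass on any $W_s\times W_s^c$.

Couple the remaining measures $P_0-\alpha$ and $P_1|_{W_\tau}$ by pairing their score quantiles in opposite order. This creates no violation, since $W_\tau\subseteq W_s$. The sum of the two couplings is admissible and gives $W_r^c\times J_t$ the mass $\min\{\Delta_*(r),F_1(t)\}$. It therefore gives $W_r\times J_t$ the mass $\{F_1(t)-\Delta_*(r)\}_+$ for all $t\le r$.
\end{proof}

\subsection{The joint identified set (Proposition \ref{prop:joint})}

We show that the inequalities \eqref{eq:joint} can be made equalities simultaneously along any finite chain of sets. We begin with one arm.

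\begin{lemma}
\label{lem:greedy}
Let $\emptyset=C_0\subseteq\dots\subseteq C_q=W$ be Borel sets, and let $\lambda$ be a measurable function with $0\le\lambda\le d_a(W)$. There is a kernel $0\le\rho_a\le P_a|_W$ that satisfies \eqref{eq:cap} for this $a$ and has $\rho_a(C_j)=\min\{d_a(C_j),\lambda\}$ for all $j$.
\end{lemma}

\begin{proof}
On each layer $L_j=C_j\setminus C_{j-1}$, let $\rho^*$ be the lowest part of $P_a|_{L_j}$ of mass $d_a(C_j)-d_a(C_{j-1})$. This is possible by \eqref{eq:lip}. Fix $U=U_{ai}$, and put $e_j=d_a(C_j)-P_a(C_j\setminus U)$. Then $e_0=0$, $e_j\le c_{ai}$, and
\[
\rho^*(U)=\sum_{j=1}^q(e_j-e_{j-1})_+.
\]
Since upper sets are nested, \eqref{eq:d} shows that $e_j$ is the smaller of
\[
\inf_{i':\,U_{ai'}\subseteq U}\big\{c_{ai'}+P_a(C_j\cap(U\setminus U_{ai'}))\big\}
\quad\text{and}\quad
\inf_{i':\,U_{ai'}\supseteq U}\big\{c_{ai'}-P_a(C_j\cap(U_{ai'}\setminus U))\big\}.
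\]
The first is nondecreasing in $j$, and the second is nonincreasing. So $e_j$ is first nondecreasing and then nonincreasing. Its positive increments sum to $\max_je_j-e_0\le c_{ai}$, which proves \eqref{eq:cap} for $\rho^*$. To obtain $\rho_a$, scale $\rho^*$ down on $L_j$ to the mass $\min\{d_a(C_j),\lambda\}-\min\{d_a(C_{j-1}),\lambda\}$. This preserves \eqref{eq:cap}.
\end{proof}

Let $\kappa(B_0,B_1)$ denote the minimum inside the expectation in \eqref{eq:K}.

\begin{lemma}
\label{lem:chain}
Every admissible kernel satisfies $\mu_1(B_1)-\mu_0(B_0)\le\kappa(B_0,B_1)$. Given Borel chains $\emptyset=B_a^0\subseteq\dots\subseteq B_a^q=W$ for $a=0,1$, some admissible kernel attains equality at $(B_0^j,B_1^j)$ for every $j$.
\end{lemma}

\begin{proof}
By \eqref{eq:dl}, the inequality is equivalent to
\begin{equation}
\label{eq:equiv}
\rho_0(B_0)-\rho_1(B_1)\le\min\{d_0(B_0),\ \psi_0-\psi_1+d_1(W\setminus B_1)\}.
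\end{equation}
The left side is at most $\rho_0(B_0)$, and also at most $|\rho_0|-|\rho_1|+\rho_1(W\setminus B_1)$. Since $\rho_a\le d_a$ and $|\rho_0|-|\rho_1|=\psi_0-\psi_1$, \eqref{eq:equiv} holds.

For the second claim, put
\[
\alpha_j=d_0(B_0^j),\qquad\beta_j=\psi_0-\psi_1+d_1(W\setminus B_1^j),\qquad\lambda=\max_j\min(\alpha_j,\beta_j).
\]
The sequence $\alpha_j$ is nondecreasing from $0$ to $\psi_0-\ell_\pi$. The sequence $\beta_j$ is nonincreasing from $\psi_0-\ell_\pi$ to $\psi_0-\psi_1$. The terms $j=0$ and $j=q$ show that $\lambda\ge(\psi_0-\psi_1)_+$, and clearly $\lambda\le\psi_0-\ell_\pi$. Thus $0\le\lambda\le d_0(W)$, and $\lambda'=\lambda-\psi_0+\psi_1$ satisfies $0\le\lambda'\le d_1(W)$. Also, $\min(\alpha_{j'},\beta_{j'})$ is at most $\alpha_j$ for $j'\le j$, and at most $\beta_j$ for $j'\ge j$. Hence $\lambda$ lies between $\alpha_j$ and $\beta_j$ for every $j$.

Apply Lemma \ref{lem:greedy} in arm 0 to the chain $B_0^j$ with mass $\lambda$. Apply it in arm 1 to the reversed chain $W\setminus B_1^j$ with mass $\lambda'$. By Lemma \ref{lem:split}, the resulting $\rho_0,\rho_1$ come from an admissible kernel. They satisfy
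\[
\rho_0(B_0^j)-\rho_1(B_1^j)=\min(\alpha_j,\lambda)+\min(\beta_j,\lambda)-\lambda=\min(\alpha_j,\beta_j),
\]
which is equality in \eqref{eq:equiv}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
Let $\mathcal M$ be the set of pairs $M=(M_0,M_1)=(E[\mu_0],E[\mu_1])$ arising from admissible kernels. In a model with a nonempty stratum, $M_a=\pi_{ios_r}Q_a$. Taking expectations in Lemma \ref{lem:chain} proves that \eqref{eq:joint} is necessary.

\emph{Compactness.} Let $\bar P_a=E[P_a|_W]$, and let $\nu_a$ be the identified law of $(\bX,Y(a))$ restricted to $\{Y(a)\in W\}$. Write $\rho_a(dy)=w_a(\bx,y)P_a(dy)$ with $0\le w_a\le1$. The conditions of Lemma \ref{lem:split} define a nonempty, bounded, closed and convex set of pairs $(w_0,w_1)$ in $L^2(\nu_0)\times L^2(\nu_1)$. This set is weakly compact. The density $dM_a/d\bar P_a=1-E[w_a\mid Y(a)]$ is a continuous affine function of $w_a$. Identifying measures with their densities, we conclude that $\mathcal M$ is convex and weakly compact in $L^2(\bar P_0)\times L^2(\bar P_1)$.

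\emph{Linear functionals.} For bounded Borel $h_0,h_1$ and finite measures of equal mass,
\begin{equation}
\label{eq:layer}
\Lambda_h(M):=\int h_1\,dM_1-\int h_0\,dM_0=\int_{-\infty}^\infty\{M_1(h_1>v)-M_0(h_0>v)\}\,dv.
\end{equation}
If $h_0,h_1$ are simple, their level sets form finite chains. Lemma \ref{lem:chain} then gives
\begin{equation}
\label{eq:support}
\max_{M\in\mathcal M}\Lambda_h(M)=\int_{-\infty}^\infty K(\{h_0>v\},\{h_1>v\})\,dv.
\end{equation}
For bounded $h_a$, apply \eqref{eq:support} to $\lceil nh_a\rceil/n$ and let $n\to\infty$. The left side converges because the approximation is uniform. For all but countably many $v$, the level sets converge in $\bar P_a$-measure. From \eqref{eq:ell} and \eqref{eq:K},
\[
|K(B_0,B_1)-K(B_0',B_1')|\le\bar P_0(B_0\triangle B_0')+\bar P_1(B_1\triangle B_1').
\]
Also $K(\emptyset,\emptyset)=K(W,W)=0$, so the integrands vanish outside a fixed bounded interval. Dominated convergence extends \eqref{eq:support} to bounded $h_a$.

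\emph{Sufficiency in (i).} Suppose that $M^*=(\pi Q_0,\pi Q_1)$ satisfies \eqref{eq:joint}. Since $\ell\ge0$, the choice $(B_0,B_1)=(\emptyset,B)$ gives $M_1^*(B)\le\bar P_1(B)$. The choice $(W\setminus B,W)$ gives $M_0^*(B)\le\bar P_0(B)$. Thus $M^*$ has densities bounded by one, as do all elements of $\mathcal M$.

If $M^*\notin\mathcal M$, the Hilbert space separation theorem provides $h_a\in L^2(\bar P_a)$ with $\Lambda_h(M^*)>\max_{M\in\mathcal M}\Lambda_h(M)$. Because all the densities are bounded by one, this strict inequality persists when the $h_a$ are replaced by simple Borel functions that are close enough in $L^1(\bar P_a)$. But \eqref{eq:joint}, \eqref{eq:layer} and \eqref{eq:support} give the opposite inequality for simple functions. Hence $M^*\in\mathcal M$, and Lemma \ref{lem:reduce} supplies the required model.

\emph{Part (ii).} Take $h_1=h$ and $h_0=h+\theta$ in \eqref{eq:support}. The integral in the proposition equals
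\[
\Phi(\theta)=\max\ \pi_{ios_r}\big\{E[h(Y(1))-h(Y(0))\mid ios_r]-\theta\big\},
\]
where the maximum is over compatible models. This is a maximum of affine functions with slopes between $-1$ and $-E[\ell_\pi]<0$. So $\Phi$ is continuous and strictly decreasing, and it has a unique zero. At that zero, every compatible effect is at most $\theta$, and a maximizing model attains equality.
\end{proof}

\end{document}
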